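# A Sharp Threshold for Regression with Strongly Mixing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression from strongly mixing ($\alpha$-mixing) data, and ask whether every function class that is learnable online is also learnable from such data. We show that the answer depends on the growth of the sequential fat-shattering dimension $\mathrm{sfat}_\eta$, with a sharp threshold at order $1/\eta$. If $\liminf_{\eta\to0}\eta\,\mathrm{sfat}_\eta=0$, empirical risk minimisation is consistent uniformly over all processes with a given mixing rate. Conversely, for every $c>0$ we construct a class with $\mathrm{sfat}_\eta\le c/\eta$, and hence with online regret $\widetilde O(\sqrt T)$, on which no algorithm has a distribution-free sample complexity. This holds even for noiseless labels, with inputs from a reversible Markov chain whose spectral gap is arbitrarily close to one. For geometrically mixing Markov chains and $\mathrm{sfat}_\eta=O(\eta^{-p})$ with $p<1$, the worst-case rate is polynomial, with an exponent that vanishes linearly as $p\to1$.

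## 1 Introduction

In nonparametric regression, a learner observes pairs $(X_t,Y_t)$ with a common law and looks for a predictor that performs almost as well as the best function in a class $\mathcal F$. When the pairs come from a time series, independence is usually replaced by a *mixing* condition, which says that distant observations are nearly independent. The weakest of the classical conditions is *strong mixing*, or $\alpha$-mixing (Rosenblatt, 1956). For a stationary reversible Markov chain, it holds at a rate that depends only on the absolute spectral gap, whatever the size of the state space.

Most distribution-free guarantees need more than this. Under $\beta$-mixing, well-separated blocks of data can be coupled with independent ones, and the i.i.d. theory carries over (Yu, 1994; Karandikar and Vidyasagar, 2002). Another approach converts regret bounds from online learning into generalisation bounds. It has been developed under $\beta$- and $\varphi$-mixing (Agarwal and Duchi, 2013), and under an almost sure bound on conditional means that holds uniformly over the class (Abélès et al., 2025a).

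Strong mixing provides neither the coupling nor the uniform bound. The available results instead rely on discretisations, supremum-norm covers or bracketing numbers (Andrews and Pollard, 1994; Modha and Masry, 1996; Steinwart and Christmann, 2009). This includes the recent invariance principle of Dedecker et al. (2026). Adams and Nobel (2010) prove uniform convergence under a combinatorial condition for each fixed ergodic process, but without any rate. To our knowledge, it has remained open whether a regret bound for a real-valued class is enough to learn it under strong mixing.

We settle this question. A class is learnable online exactly when its sequential fat-shattering dimension $\mathrm{sfat}_\eta$ is finite at every scale $\eta$ (Rakhlin et al., 2015). We show that this is not enough, and we identify exactly which growth bounds are. Over all classes with $\mathrm{sfat}_\eta\le\Phi(\eta)$, the worst-case error that survives as the sample size grows is of order $\min\{1,\inf_\eta\eta\Phi(\eta)\}$.

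For the upper bound, we use an online learner to attach a short list of functions to each part of the sample. We show that, on most of the sample, every $f\in\mathcal F$ is close to a function that appears in the lists of two distant parts. A function that two nearly independent parts can both name is unlikely to overfit either of them. For the lower bound, we use Lipschitz bumps on expanders of large girth. These graphs look locally like trees, which makes online learning easy, while a random walk on them mixes strongly long before it leaves a single bump.

The closest technical work is on differential privacy. Bun et al. (2020) and Ghazi et al. (2021) showed that online learnability of a binary class lets independent samples agree on a hypothesis. Golowich (2021) proved that $\liminf_{\eta\to0}\eta\,\mathrm{sfat}_\eta=0$ suffices for private regression from i.i.d. data. From that work we borrow the idea of paying $O(\eta)$ in accuracy for each unit of dimension, in order to turn approximate agreement into exact agreement. Those arguments use i.i.d. generalisation to relate the samples to each other. Here generalisation is what we need to prove, so our lists have to work on arbitrary point sets.

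**Notation.** We write $\|g\|_S=\sup_{x\in S}|g(x)|$, with $\|g\|_\emptyset=0$, and $\|g\|_\infty$ when $S$ is the whole domain. The convex hull of $\mathcal F$ is $\mathcal K$. For random elements $U$ and $V$, we let $\alpha(U,V)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $E\in\sigma(U)$ and $E'\in\sigma(V)$. Logarithms are natural.

## 2 Preliminaries on regression and online learning

Let $Z_t=(X_t,Y_t)\in\mathcal X\times[0,1]$, for $t=1,\dots,n$, have a common law $P$. Let $\mathcal F$ be a non-empty countable class of measurable functions $\mathcal X\to[0,1]$. Fix a measurable loss $\ell:[0,1]^2\to[0,1]$ that is 1-Lipschitz in its first argument, and define

$$L(f)=\mathbb E\,\ell(f(X_1),Y_1),\qquad \widehat L_n(f)=\frac1n\sum_{t=1}^n\ell(f(X_t),Y_t),\qquad \mathrm{Dev}_n=\mathbb E\sup_{f\in\mathcal F}|\widehat L_n(f)-L(f)|.$$

A function that minimises $\widehat L_n$ up to $\delta$ has expected excess risk at most $\mathrm{Dev}_n+\delta$.

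Consider a complete binary tree whose internal nodes are labelled by pairs $(x,h)\in\mathcal X\times\mathbb R$. It is *$\eta$-shattered* if, for every root-to-leaf path, some $f\in\mathcal F$ satisfies $f(x)\ge h+\eta/2$ at each right turn and $f(x)\le h-\eta/2$ at each left turn. The largest depth of such a tree is $\mathrm{sfat}_\eta=\mathrm{sfat}_\eta(\mathcal F)$.

Our analysis uses the following game. In each round $t=1,\dots,T$:

1. the learner chooses $g_t\in\mathcal K$;
2. the environment reveals a move $(x_t,\xi_t)\in\mathcal X\times\{-1,1\}$;
3. the learner pays $\xi_tg_t(x_t)$.

The regret against $g\in\mathcal K$ is $\mathrm{Regret}_T(g)=\sum_t\xi_t(g_t(x_t)-g(x_t))$.

**Proposition 1** (Rakhlin et al., 2015). *Let $\mathcal F$ and $\mathcal X$ be finite. For every $T\ge1$ and $\delta\in(0,1]$, some deterministic strategy guarantees, for all sequences of moves and all $g\in\mathcal K$,*

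$$\mathrm{Regret}_T(g)\le8\delta T+24\sqrt T\int_\delta^1\sqrt{\mathrm{sfat}_u\log(2eT/u)}\,\mathrm du.$$

This is their minimax bound for the class $(x,\xi)\mapsto\xi f(x)$, which has the same dimensions as $\mathcal F$. Since the payments are linear, a randomised play can be replaced by its mean, and the comparator can range over $\mathcal K$. They also prove a bound of the same form for online regression with the absolute loss over arbitrary classes. In particular, $\mathrm{sfat}_\eta=O(1/\eta)$ gives regret $\widetilde O(\sqrt T)$.

## 3 Regression with strongly mixing data

The strong mixing coefficients of the sample are

$$\alpha(s)=\max_t\ \alpha\big((Z_1,\dots,Z_t),(Z_{t+s},\dots,Z_n)\big),$$

with $\alpha(s)=0$ for $s\ge n$.

**Assumption 1** (Strong mixing). *The $Z_t$ have a common law and $\alpha(s)\le\bar\alpha(s)$ for all $s\ge1$, where $\bar\alpha$ is a given positive, non-increasing sequence that tends to zero.*

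For example, suppose that the data form a stationary reversible Markov chain whose non-trivial spectrum lies in $[-\lambda,\lambda]$. Then $\alpha(s)\le\lambda^s$.

Let $\mathrm{Risk}_n(\mathcal F)$ be the minimax value of $\mathbb EL(\widehat f)-\inf_{f\in\mathcal F}L(f)$ for the absolute loss. The infimum is over all algorithms, which may be randomised and may output functions outside $\mathcal F$. The supremum is over all samples satisfying Assumption 1. We call $\mathcal F$ *learnable under strong mixing* if $\mathrm{Risk}_n(\mathcal F)\to0$.

Our main result follows. Its two halves are derived in Sections 5 and 6.

**Theorem 1.** *Fix any $\bar\alpha$ as in Assumption 1. For $\Phi:(0,1]\to[1,\infty)$, let $\kappa=\min\{1,\inf_\eta\eta\Phi(\eta)\}$. Then*

$$\frac{\kappa}{52}\ \le\ \sup_{\mathcal F}\ \limsup_{n\to\infty}\ \mathrm{Risk}_n(\mathcal F)\ \le\ 28\kappa,$$

*where the supremum is over all classes with $\mathrm{sfat}_\eta\le\Phi(\eta)$ for every $\eta\in(0,1]$. In particular, all these classes are learnable under strong mixing if and only if $\liminf_{\eta\to0}\eta\Phi(\eta)=0$.*

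The threshold does not depend on the mixing rate. Below it, arbitrarily slow decay of $\bar\alpha$ suffices. At or above it, no positive rate does.

## 4 Constructing the lists

In Sections 4 and 5 we assume that $\mathrm{sfat}$ is finite at all scales. Fix $\eta\in(0,1]$ and set

$$d=\mathrm{sfat}_\eta,\qquad\varepsilon=\frac{\eta}{d+1}.$$

Let $T$ be the smallest positive integer such that

$$T\ge48^2\,\varepsilon^{-2}\,(1+\mathrm{sfat}_{\varepsilon/16})\log(32eT/\varepsilon).\tag{1}$$

In particular, $T\ge8(d+1)/\eta$.

To bound $\mathrm{Dev}_n$, we may take $\mathcal F$ finite, by monotone convergence. We may then partition $\mathcal X$ into finitely many measurable cells on which every $f$ varies by at most $\delta$, and evaluate each $f$ at one chosen point per cell. This changes $\mathrm{Dev}_n$ by at most $2\delta$, where $\delta$ is arbitrary. Neither step increases the dimensions. We therefore keep $d$, $\varepsilon$ and $T$ as above, identify inputs with their cells, and treat both $\mathcal F$ and its domain as finite.

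By (1) and Proposition 1 with $\delta=\varepsilon/16$, we can fix a strategy with regret at most $\varepsilon T$. A *history* $\sigma$ is a sequence of fewer than $T$ moves, and $g_\sigma\in\mathcal K$ is the function played after it. A move $(x,\xi)$ following $\sigma$ is a *correction towards* $g$ if $\xi(g_\sigma(x)-g(x))>\varepsilon$. The regret bound has the following consequence.

> **(C)** Starting from the empty history, one cannot make $T$ successive corrections towards the same $g\in\mathcal K$.

### 4.1 Derived classes

Call two functions *separated* if their distance in $\|\cdot\|_\infty$ exceeds $3\eta$. Let $\mathcal D_0=\mathcal F$. Let $\mathcal D_{r+1}$ consist of those $g\in\mathcal K$ such that, for every set $S$ of at most $d+1$ points, there are separated $g',g''\in\mathcal D_r$ with

$$\|g'-g\|_S\le\varepsilon\qquad\text{and}\qquad\|g''-g\|_S\le\varepsilon.$$

Thus $\mathcal D_{r+1}$ contains the approximate accumulation points of $\mathcal D_r$. This is a finite analogue of the derivation of Szlenk (1968). Its length is controlled by the dimension at the coarse scale $\eta$. All lemmas are proved in Appendix A.

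**Lemma 1.** *The set $\mathcal D_{d+1}$ is empty.*

For each $r\le d$, fix a maximal pairwise separated subset $\mathcal N_r\subseteq\mathcal D_r$. It is finite because $\mathcal K$ is compact, and every element of $\mathcal D_r$ is within $3\eta$ of it. The next lemma says that many elements of $\mathcal N_r$ can only gather near an element of $\mathcal D_{r+1}$.

**Lemma 2.** *Let $S\subseteq\mathcal X$, $u\in\mathcal K$, $\rho\ge0$ and $r\le d$. Suppose that no $g\in\mathcal D_{r+1}$ satisfies $\|g-u\|_S\le\rho+\varepsilon$. Then at most $M=(2d+2)^T$ elements $q\in\mathcal N_r$ satisfy $\|q-u\|_S\le\rho$.*

### 4.2 Lists with a common element

For a non-empty set $S$, let $\mathcal C(S)$ collect the functions $g_\sigma$ over all histories whose points lie in $S$. It has at most $(2|S|)^T$ elements. By (C), every $f\in\mathcal F$ is within $\varepsilon$ of one of them on $S$.

Consider the sets

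$$\{q\in\mathcal N_r:\ \|q-u\|_S\le(6r+4)\eta\},\qquad u\in\mathcal C(S),\quad0\le r\le d.$$

The *list* $\Lambda(S)$ is the union of those that have at most $M$ elements. Hence

$$|\Lambda(S)|\le(d+1)(2d+2)^T(2|S|)^T.\tag{2}$$

Define the *level* of $f\in\mathcal F$ on $S$ as

$$r(f,S)=\max\{r:\ \|g-f\|_S\le6r\eta\text{ for some }g\in\mathcal D_r\}.$$

It belongs to $\{0,\dots,d\}$ by Lemma 1, and it cannot increase when $S$ grows.

**Proposition 2.** *For every $f\in\mathcal F$ and $S'\subseteq\mathcal X$, there is a function $q$ with $\|q-f\|_{S'}\le(6d+3)\eta$ that belongs to $\Lambda(S)$ for every non-empty $S\subseteq S'$ with $r(f,S)=r(f,S')$.*

*Proof.* Let $r=r(f,S')$ and choose $q\in\mathcal N_r$ with $\|q-f\|_{S'}\le(6r+3)\eta$. Given $S$, take $u\in\mathcal C(S)$ with $\|u-f\|_S\le\varepsilon\le\eta$. Then $\|q-u\|_S\le(6r+4)\eta$.

If some $g\in\mathcal D_{r+1}$ had $\|g-u\|_S\le(6r+4)\eta+\varepsilon$, it would satisfy $\|g-f\|_S\le6(r+1)\eta$. This contradicts $r(f,S)=r$. By Lemma 2, the set indexed by $(u,r)$ therefore has at most $M$ elements, and so $q\in\Lambda(S)$. ∎

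## 5 Risk bounds for empirical risk minimisation

We use mixing through one standard fact. If $A$ and $B$ are $[0,1]$-valued functions of $U$ and $V$ respectively, then integrating over level sets gives

$$|\mathrm{Cov}(A,B)|\le\alpha(U,V).\tag{3}$$

It follows that $\alpha(U,V)$ does not increase when each side is supplemented with its own independent randomness.

### 5.1 Blocks on a tree

Set $b=T^4$ and $\alpha_0=e^{-b}$. A *block* is a tuple $U=(Z_1,\dots,Z_b;Z'_1,\dots,Z'_b)$ of observations, and we write

$$\Delta(g,U)=\frac1b\sum_{j=1}^b\big(\ell(g(X_j),Y_j)-\ell(g(X'_j),Y'_j)\big).$$

A random block is *regular* if each $Z_j$ has law $P$, each $\alpha((Z_1,\dots,Z_j),Z_{j+1})$ is at most $\alpha_0$, and the *ghost* observations $Z'_j$ are i.i.d. from $P$ and independent of the $Z_j$.

The first lemma below handles a fixed function. The second transfers such bounds to a function shared by two nearly independent lists. It is a quantitative version of the principle that weakly correlated parties cannot agree on a random object (see Witsenhausen, 1975).

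**Lemma 3.** *For a regular block $U$ and a fixed $q\in\mathcal K$,*

$$\mathbb P(|\Delta(q,U)|>\eta)\le2(b+1)e^{-b\eta^2/2}.$$

**Lemma 4.** *Let $\mathcal A,\mathcal B$ be random subsets of a finite set, each of size at most $K$, with $\alpha(\mathcal A,\mathcal B)\le\alpha_0$. Then*

$$\mathbb P(\mathcal A\cap\mathcal B\ne\emptyset)\le K\max_q\mathbb P(q\in\mathcal A)+4K^2\alpha_0.$$

**Proposition 3.** *Place a regular block $U_v$ at each leaf $v$ of a complete $T$-ary tree of height $d+1$. Suppose that, for any two siblings, the two collections of blocks below them have $\alpha$-coefficient at most $\alpha_0$. Then*

$$\mathbb E\sup_{f\in\mathcal F}\ \frac1{T^{d+1}}\sum_v|\Delta(f,U_v)|\le(12d+8)\eta.$$

*Proof.* Let $S_w$ be the set of all inputs, real and ghost, in the leaves below a node $w$. A leaf counts as being below itself. If $w$ is not the root, then $|S_w|\le2T^{d+4}$. By (2) and $T\ge8(d+1)/\eta$,

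$$|\Lambda(S_w)|\le T^{(d+7)T}\le K:=e^{2(d+1)T^2},\qquad e^{-b\eta^2/2}\le K^{-16},\qquad\alpha_0\le K^{-32}.$$

Let $\mathcal A_w$ contain those $q\in\Lambda(S_w)$ for which $|\Delta(q,U_v)|>\eta$ at some leaf $v$ below $w$. For fixed $q$, Lemma 3 gives

$$\mathbb P(q\in\mathcal A_w)\le2T^d(b+1)K^{-16}\le K^{-15}.$$

Let $\mathcal E$ be the event that $\mathcal A_w\cap\Lambda(S_{w'})=\emptyset$ for all ordered pairs of siblings $(w,w')$. There are at most $T^{d+2}\le K$ such pairs. By Lemma 4,

$$\mathbb P(\mathcal E^c)\le K(K^{-14}+4K^{-30})\le1/T\le\eta/8.$$

Suppose that $\mathcal E$ holds, and fix $f$. Call a node $w$ *settled* if $f$ has the same level at $w$, at its parent, and at some sibling $w'$. In that case, Proposition 2 gives $q\in\Lambda(S_w)\cap\Lambda(S_{w'})$ with $\|q-f\|_{S_w}\le(6d+3)\eta$. Since $q\notin\mathcal A_w$, every leaf $v$ below $w$ satisfies

$$|\Delta(f,U_v)|\le|\Delta(q,U_v)|+2(6d+3)\eta\le(12d+7)\eta.$$

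Along a root-to-leaf path, the level is non-decreasing and lies in $\{0,\dots,d\}$. It must therefore stay constant at one of the $d+1$ steps. If the path has no settled node, that step leads to the *only* child that shares its parent's level. A uniformly random path takes such a step with probability at most $(d+1)/T\le\eta/8$.

Thus the last display holds for all but an $\eta/8$ fraction of the leaves. We bound $|\Delta|$ by one on the remaining leaves and on $\mathcal E^c$. ∎

### 5.2 Finite-sample bounds

For a general process, we fill the leaves with well-spaced observations, which takes a sample size exponential in $d$. For a Markov chain, the tree can be simulated in the analysis, and only its height costs real time. The tree then controls the mean of a block given the state $d+1$ spaced steps earlier.

We combine this with the decomposition into a delayed martingale and a conditional-mean remainder used by Abélès et al. (2025a,b). The martingale part is covered by the following lemma.

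**Lemma 5.** *Let $k=T^4$, and let $U_1,\dots,U_k$ be blocks adapted to a filtration $(\mathcal H_i)_{i\ge0}$. Then*

$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1k\sum_{i=1}^k\big(\Delta(f,U_i)-\mathbb E[\Delta(f,U_i)\mid\mathcal H_{i-1}]\big)\Big|\le5\eta.$$

**Theorem 2.** *Fix $\eta\in(0,1]$, let $d=\mathrm{sfat}_\eta$, and let $T$ be as in (1). Suppose that $\alpha(s)\le e^{-T^4}$ for some integer $s\ge1$, and that either*

- *(a) $n\ge sT^{d+6}$, or*
- *(b) $(Z_t)$ is a stationary Markov chain and $n\ge sT^9$.*

*Then $\mathrm{Dev}_n\le14(d+1)\eta$.*

*Proof.* We first reduce to a fixed pattern of times. Let $H\le n$ and let $J\subseteq\{1,\dots,H\}$ be non-empty. Suppose that the empirical risk on each shift $J+j$, for $0\le j\le n-H$, has expected uniform deviation at most $\delta$. Averaging over the shifts gives a probability vector on $\{1,\dots,n\}$ with entries at most $1/(n-H+1)$. Its total variation distance from the uniform vector is at most $H/n$. Hence

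$$\mathrm{Dev}_n\le\delta+H/n.\tag{4}$$

(a) Take $J=\{s,2s,\dots,sT^{d+5}\}$. For any shift, split the selected observations into consecutive groups of $b$, and add independent ghosts. Place the resulting blocks on the leaves from left to right. Sibling subtrees occupy time intervals at least $s$ apart, so Proposition 3 applies. Jensen's inequality over the ghosts gives $\delta\le(12d+8)\eta$. Finally, $H/n\le1/T\le\eta$.

(b) Let $Q$ be the $s$-step transition kernel. Draw a state from $P$ at the root of the tree. Draw the state of each child independently from $Q$, given the state of its parent. From each leaf, run $b$ further steps of $Q$ and add independent ghosts. These blocks are regular.

Let $w,w'$ be siblings, let $Z_w$ be the state at $w$, and let $Z$ be the state at their parent. Events $E$ below $w$ and $E'$ below $w'$ satisfy

$$\mathbb P(E\cap E')=\mathbb E\big[\mathbb P(E\mid Z_w)\,\mathbb P(E'\mid Z)\big].$$

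The pair $(Z,Z_w)$ is distributed as $(Z_1,Z_{1+s})$. By (3), the hypothesis of Proposition 3 holds.

Let $\overline\Delta(f,z)$ be the mean of $\Delta(f,U_v)$ given root state $z$. It is the same for all leaves, so Jensen's inequality gives

$$\mathbb E_{Z\sim P}\sup_f|\overline\Delta(f,Z)|\le(12d+8)\eta.\tag{5}$$

Now consider the real trajectory $Z_s,Z_{2s},\dots$. After its first state, cut it into $k=T^4$ stretches of $d+1+b$ states each. Let $U_i$ consist of the last $b$ states of stretch $i$, with independent ghosts. Let $W_{i-1}\sim P$ be the state just before that stretch. Given the past up to $W_{i-1}$, the mean of $\Delta(f,U_i)$ is $\overline\Delta(f,W_{i-1})$.

Let $J$ be the set of times used in these blocks. Lemma 5 and (5) give $\delta\le(12d+13)\eta$, for every shift by stationarity. Since $H\le2sT^8$, we have $H/n\le\eta$, and (4) concludes the proof. ∎

The parameters $\eta$, $s$ and $T$ appear only in the analysis. Empirical risk minimisation needs neither the dimensions nor the mixing coefficients.

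**Corollary 1.** *Suppose that $\mathrm{sfat}_\eta\le A\eta^{-p}$ for all $\eta\in(0,1]$, with $p\in(0,1)$, and that $\alpha(s)\le Ce^{-s/\tau}$ (geometric mixing). Then*

$$\mathrm{Dev}_n=O\Big(\big(\tfrac{\log\log n}{\log n}\big)^{(1-p)/p}\Big).$$

*If the data form a stationary Markov chain, then $\mathrm{Dev}_n=O(n^{-(1-p)/78})$. The constants depend only on $A$, $p$, $C$ and $\tau$.*

## 6 Lower bounds for arbitrary algorithms

We now show that the factor $\eta(d+1)$ in Theorem 2 cannot be avoided by any algorithm.

**Theorem 3.** *For all $\theta,p\in(0,1]$, there is a countable class $\mathcal F$ with pseudo-dimension at most $10$ and $\mathrm{sfat}_\eta\le26(\theta/\eta)^p$ for all $\eta$, with the following property.*

*For all integers $R\ge n\ge1$ and every algorithm, there are $f^\star\in\mathcal F$ and a stationary reversible finite-state Markov chain $(X_t)$, whose non-trivial eigenvalues have modulus at most $1/R$, such that the output $\widehat f$ on the sample $(X_t,f^\star(X_t))_{t\le n}$ satisfies*

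$$\mathbb E|\widehat f(X)-f^\star(X)|\ge\frac\theta2\Big(1-\frac1R\Big)R^{-(1-p)/p}.$$

*Here $X$ is an independent draw from the stationary law.*

The bound on the pseudo-dimension makes this class learnable from i.i.d. and from $\beta$-mixing data. The difficulty is therefore specific to strong mixing.

### 6.1 Bumps on graphs of large girth

We use the graphs of Lubotzky et al. (1988). Let $q_1,q_2\equiv1\pmod4$ be distinct primes, with $q_2>2\sqrt{q_1}$ and $q_1$ a square modulo $q_2$. They construct a $(q_1+1)$-regular graph on $q_2(q_2^2-1)/2$ vertices with girth at least $2\log_{q_1}q_2$. All its adjacency eigenvalues except the largest have modulus at most $2\sqrt{q_1}$.

For each $R\ge1$, take $q_1\ge4R^2$ and then $q_2\equiv1\pmod{4q_1}$ large. This gives a regular graph, with vertex set $V$, such that:

- its girth exceeds $16R$;
- the non-trivial eigenvalues of its random walk have modulus at most $1/R$;
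- every ball of radius $6R$ contains at most $|V|/R$ vertices.

Let $I$ be the set of pairs $a=(c,u)\in V^2$ with $\mathrm{dist}(c,u)>6R$. Define

$$\varphi_c(v)=\min\big\{1,\ (2-\mathrm{dist}(c,v)/R)_+\big\},\qquad\psi_{(c,u)}(v)=\max\big\{\varphi_c(v),\ \mathbf 1\{v=u\}\big\}.$$

A *key* $\omega\in\{0,1\}^I$ assigns to each vertex the label

$$y_\omega(v)=\sum_{c:\,(c,v)\in I}\omega_{(c,v)}\ \bmod2.$$

On the domain $\mathcal X_R=V\times\{0,1\}^I$, it defines the function

$$f_\omega(v,z)=y_\omega(v)\cdot\min\{\psi_a(v):\ z_a\ne\omega_a\},$$

where an empty minimum equals one.

Let $\theta_R=\theta R^{-(1-p)/p}$, and let $\mathcal X$ be the disjoint union of the $\mathcal X_R$. The class $\mathcal F$ consists of all functions $\theta_Rf_\omega$, each extended by zero outside its own $\mathcal X_R$.

**Lemma 6.** *This class has pseudo-dimension at most $10$, and*

$$\mathrm{sfat}_\eta\le26\sup_R\min\{\theta_R/\eta,\ R\}\le26(\theta/\eta)^p.$$

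### 6.2 Hiding a label from the walk

In the hard instance, each input reveals most of the key but omits the coordinates that concern it. This is reminiscent of the number-on-the-forehead model (Chandra et al., 1983).

*Proof of Theorem 3.* Let $x_\omega(v)=(v,z)$, where $z_a=\omega_a$ if $\psi_a(v)<1$ and $z_a=0$ otherwise. Then $f_\omega(x_\omega(v))=y_\omega(v)$.

Let $(v_t)$ be the stationary random walk on the graph. Set $X_t=x_\omega(v_t)$ and $f^\star=\theta_Rf_\omega$. For each key, $x_\omega$ is injective, so $(X_t)$ is a reversible chain with the required eigenvalues. The test point is $X=x_\omega(u)$, for an independent uniform vertex $u$.

Draw $\omega$ uniformly. With probability at least $1-1/R$, the pair $a=(v_1,u)$ belongs to $I$. Condition on a walk and a test vertex for which this holds. Since $n\le R$, we have $\psi_a(v_t)=1$ for all $t\le n$, and also $\psi_a(u)=1$. Flipping $\omega_a$ therefore changes neither the training inputs nor the test input. It preserves the training labels, because $v_t\ne u$, and it switches the test label between $0$ and $\theta_R$.

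The conditional expected error is thus at least $\theta_R/2$. Some fixed key has error at least the average over keys. Lemma 6 supplies the dimension bounds. ∎

*Proof of Theorem 1.* For the upper bound, fix $\eta$ and choose $s$ with $\bar\alpha(s)\le e^{-T^4}$. For all large $n$, Theorem 2 gives

$$\mathrm{Risk}_n(\mathcal F)\le14\eta(\Phi(\eta)+1)\le28\eta\Phi(\eta).$$

Take the infimum over $\eta$, and note that the risk never exceeds one.

For the lower bound, assume $\kappa>0$ and apply Theorem 3 with $p=1$ and $\theta=\kappa/26$. Then $\mathrm{sfat}_\eta\le\kappa/\eta\le\Phi(\eta)$. For each $n$, Assumption 1 holds once $1/R\le\bar\alpha(n)$. Letting $R\to\infty$ gives $\mathrm{Risk}_n(\mathcal F)\ge\kappa/52$. ∎

Taking $R=n$ in Theorem 3 also gives a lower bound of order $n^{-(1-p)/p}$ for geometrically mixing Markov chains. Together with Corollary 1, this places the worst-case rate exponent between $(1-p)/78$ and $(1-p)/p$. In particular, the i.i.d. rate $n^{-1/2}$ is already out of reach when $p>2/3$.

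## 7 Conclusion

We have determined which bounds on the sequential fat-shattering dimension guarantee learnability under strong mixing. Two questions remain.

First, our rates below the threshold do not match. For Markov chains we identify the exponent only up to a constant factor as $p\to1$, and we have not optimised the powers of $T$. For general processes, we do not know whether the logarithmic rate of Corollary 1 is tight.

Second, Theorem 1 concerns the worst class with a given growth bound. An individual class above the threshold may still be learnable, as happens whenever it has finite supremum-norm covers at all scales. A characterisation of individual classes would have to account for both mechanisms.

## A Technical appendix

### A.1 Proof of Lemma 1

Suppose that $\mathcal D_{d+1}$ is non-empty. We build an $\eta$-shattered tree of depth $d+1$. A node at depth $j$ will carry a function in $\mathcal D_{d+1-j}$, and the root carries any element of $\mathcal D_{d+1}$.

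Consider a node at depth $j\le d$ that carries $g$. Let $S$ be the set of points labelling its ancestors. By definition, there are separated $g^-,g^+\in\mathcal D_{d-j}$ within $\varepsilon$ of $g$ on $S$. After swapping them if necessary, choose $x$ with $g^+(x)-g^-(x)>3\eta$. Label the node by $(x,h)$, with $h=(g^+(x)+g^-(x))/2$. Give $g^-$ to the left child and $g^+$ to the right child.

The leaves carry elements of $\mathcal D_0=\mathcal F$. From either child down to any leaf below it, the value at $x$ changes by at most $d\varepsilon\le\eta$. Hence leaves on the right have value at least $h+\eta/2$ at $x$, and leaves on the left have value at most $h-\eta/2$. This contradicts $\mathrm{sfat}_\eta\le d$. ∎

### A.2 Proof of Lemma 2

The argument uses small identifying sets, as in query learning (Hegedüs, 1995). Let $\mathcal W=\{q\in\mathcal N_r:\|q-u\|_S\le\rho\}$.

We claim that each history $\sigma$ has a set $S_\sigma$ of at most $d+1$ points on which at most one member of $\mathcal W$ is within $\varepsilon$ of $g_\sigma$. If $\|g_\sigma-u\|_S>\rho+\varepsilon$, a single point of $S$ excludes all of $\mathcal W$. Otherwise, the hypothesis gives $g_\sigma\notin\mathcal D_{r+1}$. Since $g_\sigma\in\mathcal K$, there is then a set of at most $d+1$ points on which no two separated members of $\mathcal D_r$ are both within $\varepsilon$ of $g_\sigma$. Distinct members of $\mathcal W$ are separated, so the claim follows.

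Consider the histories obtained from the empty one by repeatedly appending a move $(x,\xi)$ with $x\in S_\sigma$, where $\sigma$ is the current history. There are at most $\sum_{j<T}(2d+2)^j\le M$ of them.

Given $q\in\mathcal W$, start from the empty history. While $\|q-g_\sigma\|_{S_\sigma}>\varepsilon$, append a correction towards $q$ at a point of $S_\sigma$. By (C), this stops after fewer than $T$ moves. By the claim, different members of $\mathcal W$ stop at different histories. Thus $|\mathcal W|\le M$. ∎

### A.3 Proof of Lemma 3

Write $b\,\Delta(q,U)=\sum_jW_j$, where each $W_j\in[-1,1]$ is centred. Let

$$\zeta_j=\mathbb E[e^{\eta(W_j-1)}\mid Z_j]\in[0,1].$$

Hoeffding's lemma gives $\mathbb E\zeta_j\le e^{\eta^2/2-\eta}$. Integrating out the ghosts and applying (3) repeatedly, we obtain

$$\mathbb Ee^{\eta\sum_j(W_j-1)}=\mathbb E\prod_j\zeta_j\le e^{b\eta^2/2-b\eta}+be^{-b}.$$

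By Markov's inequality and $\eta-\eta^2\le1/4$,

$$\mathbb P\Big(\sum_jW_j>b\eta\Big)\le e^{-b\eta^2/2}+be^{-3b/4}\le(b+1)e^{-b\eta^2/2}.$$

The same argument applies to $-W_j$. ∎

### A.4 Proof of Lemma 4

Attach an independent uniform sign $\chi_q$ to every $q$. Let $A=\sum_{q\in\mathcal A}\chi_q$ and $B=\sum_{q\in\mathcal B}\chi_q$. For fixed signs, both variables lie in $[-K,K]$, so (3) gives

$$\mathbb E[AB]\le\mathbb EA\,\mathbb EB+4K^2\alpha_0.$$

Averaging over the signs yields

$$\mathbb E|\mathcal A\cap\mathcal B|\le\sum_q\mathbb P(q\in\mathcal A)\,\mathbb P(q\in\mathcal B)+4K^2\alpha_0.$$

The claim follows from $\sum_q\mathbb P(q\in\mathcal B)\le K$. ∎

### A.5 Proof of Lemma 5

We combine sequential symmetrisation (Rakhlin et al., 2015) with the expert construction of Ben-David et al. (2009).

Given $\mathcal H_k$, draw $\widetilde U_1,\dots,\widetilde U_k$ independently, with $\widetilde U_i$ following the conditional law of $U_i$ given $\mathcal H_{i-1}$. Draw independent uniform signs $\chi_i$. Let $(V_i,V'_i)$ equal $(U_i,\widetilde U_i)$ if $\chi_i=1$, and $(\widetilde U_i,U_i)$ otherwise. By Jensen's inequality, the quantity to be bounded is at most

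$$\mathbb E\sup_f\Big|\frac1k\sum_i\chi_i\big(\Delta(f,V_i)-\Delta(f,V'_i)\big)\Big|.\tag{6}$$

Given $\mathcal H_{i-1}$ and all earlier copies and signs, the pair $(U_i,\widetilde U_i)$ is exchangeable. So $\chi_i$ remains uniform if we also condition on $(V_i,V'_i)$.

List the $4bk$ inputs of $V_1,V'_1,\dots,V_k,V'_k$ in order. An *expert* is a sequence of fewer than $T$ pairs (position, sign), with non-decreasing positions. It scans the inputs while maintaining a history $\sigma$. At each position, with input $x$, it appends $(x,\xi)$ for each sign $\xi$ assigned to that position, and then outputs $g_\sigma(x)$. There are at most $(8bk)^T$ experts.

By (C), for every $f$ some expert is within $\varepsilon$ of $f$ at every position. Replacing the values of $f$ by that expert's outputs changes each summand of (6) by at most $4\varepsilon$. For a fixed expert, the summands are martingale differences bounded by $2$. The sub-Gaussian maximal inequality therefore bounds (6) by

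$$4\varepsilon+2\sqrt{\frac{2\log(2(8bk)^T)}{k}}\ \le\ 4\eta+2\sqrt{\frac{20\log T}{T^3}}\ \le\ 4\eta+\frac7T\ \le\ 5\eta.\qquad∎$$

### A.6 Proof of Corollary 1

We have $d+1=O(\eta^{-p})$ and $1/\varepsilon=O(\eta^{-1-p})$. Since $(1+p)(2+p)<6$, equation (1) gives $T=O(\eta^{-6})$. Geometric mixing allows $s=O(T^4)$, and the bound of Theorem 2 is $O(\eta^{1-p})$.

In case (a), $\log(sT^{d+6})=O(\eta^{-p}\log(2/\eta))$. We take $\eta$ to be a sufficiently large multiple of $(\log\log n/\log n)^{1/p}$.

In case (b), $sT^9=O(\eta^{-78})$. We take $\eta$ to be a sufficiently large multiple of $n^{-1/78}$. ∎

### A.7 Proof of Lemma 6

**A geometric inequality.** Since the girth exceeds $16R$, distances within a ball of radius $4R$ agree with distances in its breadth-first search tree. Any four vertices $c,c',c'',v$ of such a ball thus satisfy the four-point condition

$$\mathrm{dist}(c',c'')+\mathrm{dist}(c,v)\le\max\{\mathrm{dist}(c,c')+\mathrm{dist}(c'',v),\ \mathrm{dist}(c,c'')+\mathrm{dist}(c',v)\}.$$

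Suppose that $\varphi_{c'}(v),\varphi_{c''}(v)\ge h$ and $\varphi_c(v)\le h-\gamma$, for some $\gamma>0$. Then $c'$ and $c''$ are within $R(2-h)$ of $v$, while $\mathrm{dist}(c,v)\ge R(2-h+\gamma)$. Hence

$$\mathrm{dist}(c',c'')\le\max\{\mathrm{dist}(c,c'),\mathrm{dist}(c,c'')\}-\gamma R.\tag{7}$$

**Reduction to one graph.** Take an $\eta$-shattered tree of depth $m\ge1$. Follow its rightmost path, and add $\eta/2$ to each threshold. This gives points $x_i$, numbers $h_i$, and functions $f_*,f_1,\dots,f_m\in\mathcal F$ with

$$f_*(x_i)\ge h_i,\qquad f_i(x_j)\ge h_j\ \ (j<i),\qquad f_i(x_i)\le h_i-\eta.\tag{8}$$

All $h_i$ are positive. So all the points, and the functions $f_*,f_2,\dots,f_m$, belong to the same component $R$. Divide these functions and the $h_i$ by $\theta_R$.

The function values are now multiples of $1/R$, so we may round each $h_i$ up to such a multiple. For $i\ge2$, (8) then holds with $\eta$ replaced by

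$$\gamma=\max\{\eta/\theta_R,\ 1/R\}\le1.$$

Write $x_i=(v_i,z_i)$, and let $\omega^*$ and $\omega^i$ be the keys of $f_*$ and $f_i$.

**Witnesses.** For each $i\ge2$, we choose a coordinate $a_i=(c_i,u_i)$ at which $\omega^i$ and $\omega^*$ differ.

- *Type I:* $y_{\omega^i}(v_i)=0$. Since $y_{\omega^*}(v_i)=1$, the keys differ at a coordinate with $u_i=v_i$.
- *Type II:* $y_{\omega^i}(v_i)=1$. Then $z_i$ differs from $\omega^i$ at a coordinate $a_i$ with $\psi_{a_i}(v_i)\le h_i-\gamma$. In particular, $u_i\ne v_i$. Since $f_*(x_i)\ge h_i$, the vector $z_i$ agrees with $\omega^*$ at this coordinate.

For every $j<i$, the vector $z_j$ disagrees at $a_i$ with one of the two keys. Both corresponding functions are at least $h_j$ at $x_j$. Therefore

$$\psi_{a_i}(v_j)\ge h_j\qquad(j<i).\tag{9}$$

**At most one index has type I.** Let $i$ have type I. For $j<i$ we have $y_{\omega^i}(v_j)=1$, so $v_j\ne v_i=u_i$. By (9), every such $v_j$ is within $2R$ of $c_i$. Thus the earlier vertices are within $4R$ of each other, whereas $\mathrm{dist}(v_1,v_i)>4R$. A later index of type I would force $\mathrm{dist}(v_1,v_i)\le4R$, which is impossible.

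**Counting the indices of type II.** Colour the vertices red or blue, independently and uniformly. Keep an index $i$ of type II if $v_i$ is red and $u_i$ is blue. Some colouring keeps at least a quarter of these indices. For any kept $i,j$ we have $v_j\ne u_i$, so $\psi_{a_i}(v_j)=\varphi_{c_i}(v_j)$.

Relabel the kept indices as $1,\dots,m'$, in order, and suppose that $m'\ge3$. Let $\delta_i$ be the diameter of $\{c_j:j>i\}$. By (9), all of $c_2,\dots,c_{m'}$ are within $2R$ of $v_1$, so $\delta_1\le4R$. These centres, and the vertices $v_1,\dots,v_{m'-1}$, all lie within $4R$ of $c_{m'}$.

For $2\le i<m'$, apply (7) with $c=c_i$, $v=v_i$, and any $c',c''\in\{c_j:j>i\}$. This gives $\delta_i\le\delta_{i-1}-\gamma R$. Hence $m'\le2+4/\gamma$, which is also true when $m'\le2$.

Counting the first index and the possible index of type I, we obtain

$$m\le2+4\Big(2+\frac4\gamma\Big)\le\frac{26}\gamma=26\min\{\theta_R/\eta,\ R\}\le26(\theta_R/\eta)^pR^{1-p}=26(\theta/\eta)^p.$$

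**Pseudo-dimension.** A pseudo-shattered set of size $m$ gives (8) for some positive gap, now with $f_i(x_j)\ge h_j$ for all $j\ne i$. The argument above applies, and (9) holds for all $j\ne i$.

Suppose that three indices $i,j,l$ are kept, named so that $\mathrm{dist}(c_j,c_l)$ is the largest distance between their centres. By (9), the vertices $c_i,c_j,v_i$ lie within $4R$ of $c_l$. Applying (7) with $c=c_i$ and $v=v_i$ contradicts the choice of $j$ and $l$. So at most two indices are kept, and $m\le2+4\cdot2=10$. ∎
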